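\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tri}[2]{\triangle_{#1}^{#2}}
\newcommand{\bx}[2]{\Box_{#1}^{#2}}
\newcommand{\dm}[2]{\Diamond_{#1}^{#2}}
\newcommand{\Dis}{\mathit{Disagree}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Dv}{\mathit{Div}}
\newcommand{\viol}{\mathit{viol}}

\title{Laws of Graded Distributed Belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study formulas of the logic of graded distributed belief whose grades are affine expressions in natural-number parameters. We call such a formula a law if it is valid for all values of the parameters. We determine exactly which sets of values a formula can be valid for. For groups of at most $n$ agents, they are the Boolean combinations of linear inequalities and congruences modulo an explicit number $\pi_n$, equal to $1,1,1,2,6,60$ for $n=1,\dots,6$. We then show that recognizing laws is coNEXPTIME-complete when the agents are part of the input, even with one parameter, and that the least counterexample can be doubly exponential. The problem becomes PSPACE-complete if the size of groups is bounded or if weights and parameters are real numbers, and coNP-complete if the modal depth is bounded.
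\end{abstract}

\section{Introduction}

Belief base semantics for epistemic logic \cite{Lorini18,Lorini20} computes what an agent considers possible from the formulas that the agent explicitly believes. It has been adapted to distributed belief \cite{HLPRS20} and to graded belief \cite{LS21}. Lorini and Rozplokhas \cite{LR25} combined the two in the logic \textbf{LGDDA}. In this logic explicit beliefs carry natural-number weights, a group adds up the weights of its members, and $\bx{J}{k}\varphi$ says that the group $J$ can still infer $\varphi$ after losing any beliefs of total weight at most $k$. The case $\varphi=\bot$ measures how strongly the group disagrees. They proved that satisfiability is PSPACE-complete.

Their decision procedure takes a formula with numerical grades. The statements with which they illustrate the logic are of another kind. Four committee members hold opinions with \emph{unspecified} strengths $k_0,\dots,k_4$, and the committee is shown to disagree with strength at least $\min\{k_1,k_3\}+\min\{k_2,k_4\}$ \cite[Example~1]{LR25}. This asserts infinitely many validities at once. We call such a statement a \emph{law}. Laws are what one needs when the exact strengths of the agents' beliefs are unknown. Can they be recognized mechanically? More generally, how can the validity of a formula depend on its grades?

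In this paper we answer both questions for grades that are affine expressions in parameters. The dependence on the grades is governed by the size of the groups. With at most three agents per group, it is described by linear inequalities. A fourth agent brings in parity: if any two of four agents disagree with strength at least $k$, it follows that all four disagree with strength at least $2k+1$ exactly when $k$ is odd. A fifth agent brings in divisibility by three. Theorem~\ref{th:sets} gives the exact answer for every group size, in terms of inverses of $0/1$ matrices.

These congruences have a computational price. Recognizing laws is decidable, but with an unbounded number of agents it is coNEXPTIME-complete (Theorem~\ref{th:complexity}). This holds even if there is one parameter and it occurs only in statements of disagreement. Moreover, a formula can be valid for doubly exponentially many consecutive values before it first fails (Theorem~\ref{th:counter}). The high complexity needs large groups, deep nesting and indivisible weights together. Without any one of the three, the problem is in PSPACE (Theorems~\ref{th:complexity} and~\ref{th:real}).

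Section~\ref{sec:framework} recalls the logic, adds parameters and gives examples. Section~\ref{sec:alt} reduces satisfiability to systems of linear constraints, uniformly in the parameters. Section~\ref{sec:sets} characterizes the sets of valid grades, and Section~\ref{sec:complexity} contains the complexity results.

We end the introduction with the closest earlier work. Parameters in modalities have been studied in temporal logic \cite{AELP01} and in the logic of metric spaces \cite{WZ05}. To our knowledge they have not been studied for graded group belief, where the weights are summed over overlapping groups. Section~\ref{sec:alt} is a parametric version of the model transformation and the tableau rule of \cite{LR25}, and we include full proofs. Our elimination of integer unknowns follows the method of Haase et al.\ \cite{HKMMZ24}, with the denominators tracked exactly. Our lower bound uses the tree formulas of Ladner \cite{Ladner77} and the coding of assignments by remainders modulo primes, which goes back to \cite{SM73}. Related lower bounds are known for the $\exists\forall^*$ fragment of Presburger arithmetic \cite{Graedel89} and for two-stage stochastic integer programs \cite{JKL23}. The latter have the same block shape as our constraint systems, and their lower bound also combines remainders with a reduction of large coefficients to small ones.

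\section{Framework}\label{sec:framework}

\subsection{Notation}

We write $\N=\{0,1,\dots\}$ and use $\omega$ for an infinite weight. A sum of weights is the supremum of its finite subsums. For a vector $\delta$ indexed by agents, $\delta(K)=\sum_{i\in K}\delta(i)$.

A \emph{term} is an expression $c_0+c_1z_1+\dots+c_mz_m$, with integer coefficients written in binary and \emph{parameters} $z=(z_1,\dots,z_m)$. The value of a term $t$ at $a\in\N^m$ is $t(a)$. A subset of $\N^m$ is \emph{$q$-linear} if it is defined by a Boolean combination of conditions $t\ge 0$ and $t\equiv0\pmod q$.

We use two facts about a system $Ay\le b$ with integer data and $r$ unknowns that has an integer solution.
\begin{itemize}
\item[(F1)] It has an integer solution with $\|y\|_\infty\le(r+1)\Delta$, where $\Delta$ is the largest absolute value of a subdeterminant of $(A\ b)$ \cite[Theorem~17.1]{Schrijver86}. The bit size of this solution is polynomial in $r$ and the bit size of the largest entry, whatever the number of rows.
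\item[(F2)] For every real solution $v$ it has an integer solution with $\|y-v\|_\infty\le r\Delta'$, where $\Delta'$ is the largest absolute value of a subdeterminant of $A$ (\cite{CGST86}, or \cite[Theorem~17.2]{Schrijver86} with objective $0$).
\end{itemize}

\subsection{Semantics}

We recall the definitions of \cite{LR25}. There are countably infinitely many atoms and finitely many agents. A \emph{group} is a non-empty set of agents. \emph{Explicit formulas} $\alpha$ and \emph{formulas} $\varphi$ are given by
\[
\alpha::=p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\tri{i}{l}\alpha,
\qquad
\varphi::=\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bx{J}{k}\varphi,
\]
where $i$ is an agent, $J$ is a group, $l\in\{1,2,\dots,\omega\}$ and $k\in\N$.

\begin{definition}
A \emph{state} $S$ consists of a set of true atoms and, for each agent $i$, a \emph{base} $\mathcal B_i$ that gives each explicit formula a weight in $\N\cup\{\omega\}$. We put $S\models\tri{i}{l}\alpha$ iff $\mathcal B_i(\alpha)\ge l$, and treat atoms and connectives as usual. For another state $S'$, let
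\[
\viol_i(S,S')=\sum_{\alpha\,:\,S'\not\models\alpha}\mathcal B_i(\alpha).
\]
A \emph{model} is a pair $(S,U)$ of a state and a set of states. Explicit formulas are evaluated at $S$, connectives as usual, and
\[
(S,U)\models\bx{J}{k}\varphi\iff(S',U)\models\varphi\text{ for all $S'\in U$ with }\sum_{i\in J}\viol_i(S,S')\le k.
\]
\end{definition}

Validity and satisfiability refer to these models. For $k<0$ we read $\bx{J}{k}\varphi$ as $\top$, in agreement with the truth clause. We write $\dm{J}{k}\varphi$ for $\neg\bx{J}{k}\neg\varphi$ and, following \cite{LR25}, $\Dis(J,k)$ for $\bx{J}{k-1}\bot$.

\subsection{Language}

\begin{definition}
\emph{Explicit schemas} $\alpha$ and \emph{schemas} $\varphi$ are given by
\[
\alpha::=p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\tri{i}{s}\alpha,
\qquad
\varphi::=\alpha\mid[t\ge0]\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bx{J}{t}\varphi.
\]
Here $t$ is any term, and $s$ is either $\omega$ or a term with non-negative coefficients and a positive constant. For $a\in\N^m$, the \emph{instance} $\varphi[a]$ is obtained by evaluating all terms at $a$ and replacing each \emph{guard} $[t\ge0]$ by $\top$ or $\bot$ according to its truth value.
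\end{definition}

The restriction on $s$ ensures that every instance is a formula. Guards express side conditions. They also allow case distinctions, and hence minima and maxima of grades.

\begin{definition}
The \emph{validity set} of a schema is $\Val(\varphi)=\{a\in\N^m\mid\varphi[a]\text{ is valid}\}$. The schema is a \emph{law} if $\Val(\varphi)=\N^m$. A tuple outside $\Val(\varphi)$ is a \emph{counterexample}.
\end{definition}

We also write $\Sat(\varphi)=\{a\mid\varphi[a]\text{ is satisfiable}\}$, so that the counterexamples form the set $\Sat(\neg\varphi)$. The \emph{depth} of a schema is the nesting depth of its boxes. Its \emph{width} is the largest size of a group in it, and $|\varphi|$ is its length in bits. \emph{Law checking} is the problem of deciding whether a given schema is a law. The agents are part of the input.

\subsection{Conceptual Analysis}

\begin{example}
Two agents with opposite opinions disagree at least as strongly as the less convinced one believes:
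\[
\tri{1}{z_1+1}p\wedge\tri{2}{z_2+1}\neg p\wedge[z_2-z_1\ge0]\ \to\ \Dis(\{1,2\},z_1+1).
\]
This is a law, since every state violates one of the two beliefs. The validities in \cite[Example~1]{LR25} can be written as laws in the same way.
\end{example}

The next example shows that inequalities between grades are not always enough.

\begin{example}\label{ex:parity}
Let $J=\{1,2,3,4\}$ be a hiring committee, and let
\[
\varphi\ =\ \bigwedge_{K\subseteq J,\ |K|=2}\Dis(K,z)\ \to\ \Dis(J,2z+1).
\]
Then $\Val(\varphi)$ is the set of odd numbers.

Suppose that $\varphi[k]$ fails in $(S,U)$. Then for some $S'\in U$ the numbers $\delta(i)=\viol_i(S,S')$ satisfy $\delta(J)\le2k$ and $\delta(K)\ge k$ for all pairs $K$. The complement of a pair is a pair, so $\delta(K)=k$ for all pairs. Hence $\delta(i)=k/2$ for every $i$, and $k$ is even.

Conversely, let $k$ be even, and let $p_i$ say that the candidate favoured by member $i$ should be hired. Let member $i$ believe just $p_i$ and $\bigwedge_{j\ne i}\neg p_j$, each with weight $k/2$. Let $U$ consist of the states where at most one $p_i$ holds. A state where $p_i$ holds violates weight $k$ for every member other than $i$. A state where nobody is hired violates weight $k/2$ for every member. So every pair disagrees with strength $k$, while the committee can restore consistency by giving up weight $2k$.
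\end{example}

\section{Alternative semantics}\label{sec:alt}

We describe satisfiability in a way that separates the shape of a model from its numbers. The first step is to use the additive Kripke models that appear as an intermediate stage in \cite[Lemma~2]{LR25}.

\begin{definition}
A \emph{cost model} consists of a set $W$ of worlds, a state $S_w$ for each $w\in W$, and costs $c_i(w,u)\in\N\cup\{\omega\}$ such that
\begin{equation}\tag{COST}\label{eq:cost}
c_i(w,u)\ge\viol_i(S_w,S_u).
\end{equation}
Put $c_J=\sum_{i\in J}c_i$. Explicit formulas are evaluated at $S_w$, and $w\models\bx{J}{k}\varphi$ iff $u\models\varphi$ whenever $c_J(w,u)\le k$. The cost model is \emph{finite} if $W$ is finite and each base gives positive weight to finitely many formulas.
\end{definition}

\begin{lemma}\label{lem:cost}
A satisfiable formula is true at some world of a cost model. A formula that is true at some world of a finite cost model is satisfiable.
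\end{lemma}
\begin{proof}
Given $(S,U)$, take as worlds the states in $U$ and one new world $w_0$ with state $S$. Put $c_i(w,u)=\viol_i(S_w,S_u)$ for $u\in U$, and $c_i(w,w_0)=\omega$. By induction on formulas, $w$ and $(S_w,U)$ satisfy the same formulas.

Conversely, take a finite cost model and a formula $\varphi$. Choose distinct atoms $x_u$, for $u\in W$, that occur neither in $\varphi$ nor in any formula of positive weight. Obtain $S'_w$ from $S_w$ as follows. Make $x_u$ true iff $u\neq w$. In the base of $i$, give $x_u$ the weight $c_i(w,u)-\viol_i(S_w,S_u)$, or $\omega$ if $c_i(w,u)=\omega$. Explicit formulas without the new atoms keep their truth values, so $\viol_i(S'_w,S'_u)=c_i(w,u)$. With $U=\{S'_u\mid u\in W\}$, induction shows that $w$ and $(S'_w,U)$ agree on all subformulas of $\varphi$.
\end{proof}

Now fix a schema $\varphi$ of depth $d$. Let $\Sub$ be the set of its subschemas, including those below triangles. Bases are sensitive to syntax, and two explicit schemas may have the same instance at some tuples only. We keep track of this as follows.

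A \emph{pattern} consists of a truth value for each guard of $\varphi$ and a total preorder $\preceq$ on the grades of the triangles of $\varphi$. If $\omega$ occurs, it must be strictly above the other grades. A tuple $a$ \emph{fits} the pattern if it gives the guards these truth values and $s\preceq s'$ is equivalent to $s(a)\le s'(a)$. Each tuple fits exactly one pattern, and fitting is a conjunction of linear inequalities. For explicit $\alpha,\beta\in\Sub$, write $\alpha\sim\beta$ if they are equal up to replacing grades by $\preceq$-equivalent ones. When $a$ fits the pattern, this is equivalent to $\alpha[a]=\beta[a]$.

\begin{definition}
A \emph{skeleton} for $\varphi$ is a pattern together with a tree whose nodes $w$ carry labels $L(w)\subseteq\Sub$, such that $\varphi$ is in the label of the root and the following hold.
\begin{itemize}
\item[(S1)] Each label respects negation and conjunction within $\Sub$, and contains exactly the guards that the pattern makes true.
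\item[(S2)] If $\tri{i}{s}\alpha\in L(w)$, $\tri{i}{s'}\beta\in\Sub$, $\alpha\sim\beta$ and $s'\preceq s$, then $\tri{i}{s'}\beta\in L(w)$.
\item[(S3)] Nodes at level $d$ are leaves. The children of a node $w$ at a level less than $d$ are indexed by the boxes $\bx{J}{t}\psi\in\Sub\setminus L(w)$, and the child $u$ for this box has $\psi\notin L(u)$.
\end{itemize}
The \emph{edge system} of such a child $u$ has unknowns $\delta(i)$, for $i\in J$, and the following constraints.
\begin{itemize}
\item[(E1)] $\delta(J)=t$.
\item[(E2)] $\delta(K)>t'$ whenever $\bx{K}{t'}\chi\in L(w)$, $K\subseteq J$ and $\chi\notin L(u)$.
\item[(E3)] $\delta(i)\ge g_i$ for each $i\in J$. To obtain $g_i$, sort the schemas $\tri{i}{s}\alpha\in L(w)$ with $\alpha\notin L(u)$ by the $\sim$-class of $\alpha$, take a $\preceq$-greatest grade $s$ in each class, and add these grades. The empty sum is $0$.
\end{itemize}
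The skeleton is \emph{realized at} $a$ if $a$ fits its pattern and every edge system, evaluated at $a$, has a solution in $\N^J$. In particular, no $g_i$ may be $\omega$.
\end{definition}

There are finitely many skeletons for $\varphi$, each with at most $(|\varphi|+1)^d$ nodes.

\begin{lemma}\label{lem:skeleton}
The following are equivalent: (1) $\varphi[a]$ is satisfiable; (2) $\varphi[a]$ is true at some world of a cost model; (3) some skeleton for $\varphi$ is realized at $a$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:cost} gives (1)$\Rightarrow$(2).

(2)$\Rightarrow$(3). Take the pattern of $a$. Build the tree from the root, assigning a world $f(w)$ to each node and putting $L(w)=\{\psi\in\Sub\mid f(w)\models\psi[a]\}$. The root receives a world satisfying $\varphi[a]$. The child $u$ for $\bx{J}{t}\psi$ receives a world that falsifies $\psi[a]$ and has $c_J(f(w),f(u))\le t(a)$. Conditions (S1)--(S3) are immediate. The vector $\delta(i)=c_i(f(w),f(u))$ satisfies (E2) by the truth clause for boxes, and (E3) by \eqref{eq:cost}. Both are lower bounds, so we can raise one coordinate until (E1) holds.

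(3)$\Rightarrow$(1). We build a finite cost model on the nodes. The true atoms of $S_w$ are those in $L(w)$. The weight of $\gamma$ in the base of $i$ is the largest $s(a)$ such that $\tri{i}{s}\alpha\in L(w)$ and $\alpha[a]=\gamma$, or $0$ if there is none. Grades of triangles are positive, so (S1) and (S2) give $S_w\models\alpha[a]$ iff $\alpha\in L(w)$, for every explicit $\alpha\in\Sub$.

If $u$ is a child of $w$ with group $J$ and solution $\delta$, put $c_i(w,u)=\delta(i)$ for $i\in J$. Let all other costs be $\omega$. For such $u$ and $i$ we have $\viol_i(S_w,S_u)=g_i(a)$, so \eqref{eq:cost} follows from (E3).

We show by induction on $\psi\in\Sub$ that $w\models\psi[a]$ iff $\psi\in L(w)$, provided that the level of $w$ plus the depth of $\psi$ is at most $d$. Only the case $\psi=\bx{K}{t'}\chi$ remains. If $\psi\notin L(w)$, its child is a witness against $\psi[a]$, by (S3) and (E1). Suppose that $\psi\in L(w)$ and $c_K(w,u)\le t'(a)$. Then $u$ is a child of $w$ whose group includes $K$. By (E2) we get $\chi\in L(u)$, and so $u\models\chi[a]$. Thus the root satisfies $\varphi[a]$, and Lemma~\ref{lem:cost} applies.
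\end{proof}

In particular, satisfiability does not depend on agents that the formula does not mention.

\section{Validity sets}\label{sec:sets}

The moduli available to groups of a given size are collected in one number.

\begin{definition}
For $n\ge1$, let $\pi_n$ be the least positive integer such that $\pi_nB^{-1}$ has integer entries for every invertible $0/1$ matrix $B$ of order less than $n$.
\end{definition}

The largest determinants of $0/1$ matrices of orders $1,\dots,5$ are $1,1,2,3,5$ \cite{Williamson46}. If $E$ is the all-ones matrix of order $q+1$, then $(E-I)^{-1}=E/q-I$, so $q$ divides $\pi_{q+2}$. Also, the inverse of a matrix of determinant $5$ has an entry with denominator $5$. Hence
\[
\pi_1=\pi_2=\pi_3=1,\qquad\pi_4=2,\qquad\pi_5=6,\qquad\pi_6=60.
\]

We first show that edge systems need no other modulus.

\begin{lemma}\label{lem:elim}
Let $\varphi$ have width at most $n$. The set of tuples at which a given edge system is solvable is $\pi_n$-linear, and a definition of it can be computed. For fixed $n$, the coefficients in this definition have bit size polynomial in $|\varphi|$.
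\end{lemma}
\begin{proof}
If some $g_i$ is $\omega$, the set is empty. Otherwise, over the integers each constraint in (E2) and (E3) has the form $\delta(K)\ge e$ for a term $e$, and (E3) implies $\delta\ge0$. Choose an agent $*\in J$, and let $y$ consist of the other $r=|J|-1$ unknowns. After $\delta(*)$ is eliminated by (E1), the constraint $\delta(K)\ge e$ becomes
\[
-y(K)\le-e\quad\text{if }*\notin K,\qquad\qquad y(J\setminus K)\le t-e\quad\text{if }*\in K.
\]
We obtain a system $Ay\le b(z)$ in which each row of $A$ is a $0/1$ vector or the negative of one. If $r=0$, this is already a conjunction of inequalities in $z$. Assume $r\ge1$ and write $\pi=\pi_n$.

Let $B$ be an invertible matrix formed by $r$ rows of $A$, and let $b_B$ be the corresponding part of $b$. Up to the signs of its rows, $B$ is a $0/1$ matrix of order less than $n$. So for each $f\in\Z^r$,
\[
Y_{B,f}(z)=\pi B^{-1}b_B(z)+f
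\]
is a vector of terms with integer coefficients. We claim that the system has an integer solution at $a$ iff, for some $B$ and some $f$ with $\|f\|_\infty\le\pi\cdot r\cdot r!$,
\[
Y_{B,f}(a)\equiv0\pmod\pi\qquad\text{and}\qquad A\,Y_{B,f}(a)\le\pi\,b(a).
\]
If these conditions hold, then $Y_{B,f}(a)/\pi$ is an integer solution. Conversely, suppose that there is an integer solution. By (E3), $A$ contains the rows of $-I$, so the polyhedron $Ay\le b(a)$ has a vertex $v=B^{-1}b_B(a)$. By (F2) there is an integer solution $y$ with $\|y-v\|_\infty\le r\cdot r!$. Then $f=\pi y-\pi v$ is as required.

For fixed $n$, the entries of $\pi B^{-1}$ and $f$ are bounded by a constant. This gives the last assertion.
\end{proof}

For the converse we need to write equations between costs. A box only gives a lower bound on a cost, but a lower bound for a subgroup is an upper bound for its complement once the total is bounded. Fix a group $J$, a term $T$ and a \emph{marker} $\mu$, which is an atom or $\top$. For $\emptyset\ne K\subsetneq J$ and a term $t$, let
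\[
\Eq(K,t)\ =\ \bx{K}{t-1}\neg\mu\ \wedge\ \bx{J\setminus K}{T-t-1}\neg\mu.
\]

\begin{lemma}\label{lem:eq}
Let $w,u$ be worlds of a cost model with $u\models\mu$ and $c_J(w,u)\le T(a)$.
\begin{enumerate}
\item If $w\models\Eq(K,t)[a]$, then $c_K(w,u)=t(a)$.
\item Suppose that $c_J(w,u)=T(a)$ and $c_K(w,u)=t(a)$, and that $c_i(w,u')=\omega$ for all $i\in J$ and all other worlds $u'$ satisfying $\mu$. Then $w\models\Eq(K,t)[a]$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (1) we have $c_K(w,u)\ge t(a)$ and $c_{J\setminus K}(w,u)\ge T(a)-t(a)$. The sum of the two costs is at most $T(a)$, so both are equalities. In (2), no world satisfying $\mu$ is within the range of either box.
\end{proof}

\begin{theorem}\label{th:sets}
For every $n\ge1$ and $X\subseteq\N^m$, the following are equivalent.
\begin{enumerate}
\item $X$ is the validity set of a schema of width at most $n$.
\item $X$ is the validity set of a schema over the agents $1,\dots,n$ that has depth at most one and contains no triangles and no guards.
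\item $X$ is $\pi_n$-linear.
\end{enumerate}
A definition as in (3) can be computed from a schema as in (1).
\end{theorem}
\begin{proof}
(2)$\Rightarrow$(1) is trivial.

(1)$\Rightarrow$(3). By Lemma~\ref{lem:skeleton}, $\Sat(\neg\varphi)$ is the union, over finitely many skeletons, of the sets of tuples that fit the pattern and make every edge system solvable. Each of these sets is effectively $\pi_n$-linear by Lemma~\ref{lem:elim}. So is the complement of their union.

(3)$\Rightarrow$(2). It suffices to find a schema $\psi$ of the required form with $\Sat(\psi)=\N^m\setminus X$, and to negate it. A negated congruence is a disjunction of congruences, and a congruence modulo $\pi_n$ is a conjunction of congruences modulo prime powers. So $\N^m\setminus X$ is defined, using only $\wedge$ and $\vee$, from conditions $t\ge0$ and $t\equiv0\pmod q$, where $q>1$ is a prime power dividing $\pi_n$. In a congruence we may assume that all coefficients of $t$ are non-negative. We obtain $\psi$ by replacing each condition with a schema, using a separate atom $\mu$ as marker for each.

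The condition $t\ge0$ is replaced by $\dm{\{1\}}{t}\mu$.

Consider a condition $t\equiv0\pmod q$. The number $\pi_n$ is the least common multiple of the orders, in $\Q^r/\Z^r$, of the columns of the matrices $B^{-1}$, where $B$ is an invertible $0/1$ matrix of order $r<n$. So one of these columns has order divisible by $q$. A suitable multiple of it, reduced modulo $1$, is a vector $v\in[0,1)^r$ of order exactly $q$ with $Bv\in\Z^r$. Let $K_j\subseteq\{1,\dots,r\}$ be the support of the $j$-th row of $B$. With $J=\{1,\dots,r+1\}$ and $T=rt$, the condition is replaced by
\[
\dm{J}{T}\mu\ \wedge\ \bigwedge_{j=1}^r\Eq\bigl(K_j,(Bv)_j\cdot t\bigr).
\]
Suppose that the instance of this schema at $a$ holds at $w$, and let $u$ witness the diamond. By Lemma~\ref{lem:eq}(1), the integer vector $y=(c_i(w,u))_{i\le r}$ satisfies $By=t(a)Bv$. Hence $y=t(a)v$, and $q$ divides $t(a)$.

Thus each replacement can be true only if its condition holds at $a$. As we used only $\wedge$ and $\vee$, it follows that $\Sat(\psi)\subseteq\N^m\setminus X$.

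Conversely, let $a\notin X$. Build a cost model with empty bases, a world $w$, and one further world $u$ for each condition that holds at $a$. The marker of that condition is true at $u$ only. For an inequality, put $c_1(w,u)=0$. For a congruence, give the agents $1,\dots,r$ the costs $t(a)v\in\N^r$ from $w$ to $u$. These add up to at most $T(a)$, and we give the remainder to agent $r+1$. All other costs are $\omega$. By Lemma~\ref{lem:eq}(2), the replacements of all these conditions hold at $w$, and hence so does $\psi[a]$.
\end{proof}

\begin{remark}\label{rem:period}
With one parameter, the validity sets of width at most $n$ are exactly the sets $X\subseteq\N$ such that $a\in X\Leftrightarrow a+\pi_n\in X$ for all large $a$. So the four agents of Example~\ref{ex:parity} are necessary, even if nesting and explicit beliefs are allowed. Without a bound on the width, the validity sets are exactly the sets definable in Presburger arithmetic, since every modulus divides some $\pi_n$.
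\end{remark}

\section{Complexity of law checking}\label{sec:complexity}

Theorem~\ref{th:sets} shows that law checking is decidable. To find its complexity, we let a single group test exponentially many moduli, one at each leaf of a tree.

Let $\vec q=(q_1,\dots,q_\ell)$ be atoms. At each world they code a number $q$ in binary, with $q_1$ as the most significant bit. Let $J$ consist of the $3\ell+5$ agents $y$, $*$, and $h_j,h'_j,\bar h_j$ for $0\le j\le\ell$. We use $\Eq$ with this group, the marker $\top$ and $T=(2\ell+3)z$, where $z$ is a single parameter. For $e\in\{0,1,2\}$, let $\Dv_J(\vec q,e)$ be the conjunction of
\begin{align*}
&\dm{J}{T}\top,\qquad\Eq(\{\bar h_0\},z),\qquad\Eq(\{\bar h_\ell\},e),\\
&\Eq(\{h_j,\bar h_j\},z),\qquad\Eq(\{h'_j,\bar h_j\},z)&&(0\le j\le\ell),\\
&\neg q_j\to\Eq(\{h_{j-1},h'_{j-1},\bar h_j\},z)&&(1\le j\le\ell),\\
&q_j\to\Eq(\{h_{j-1},h'_{j-1},y,\bar h_j\},z)&&(1\le j\le\ell).
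\end{align*}
This is a Boolean combination of atoms and statements of disagreement.

\begin{lemma}\label{lem:div}
Let $a\in\N$ and $q<2^\ell$.
\begin{enumerate}
\item If $\Dv_J(\vec q,e)[a]$ holds at a world where $\vec q$ codes $q$, then $a\in e+q\N$.
\item If $a\in e+q\N$, there is $\delta\in\N^J$ with the following property. Suppose that $\vec q$ codes $q$ at $w$, that the members of $J$ have costs $\delta$ from $w$ to some world $u$, and that they have cost $\omega$ from $w$ to every world other than $u$. Then $w\models\Dv_J(\vec q,e)[a]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take a witness for the diamond, and denote each agent's cost for it by the name of the agent. By Lemma~\ref{lem:eq}(1), all the equations in force hold for these costs. They give $h_j=h'_j=a-\bar h_j$, and hence
\[
h_0=0,\qquad h_j=2h_{j-1}+q_jy\quad(1\le j\le\ell),\qquad h_\ell=a-e,
\]
where $q_j$ is read as $0$ or $1$. Therefore $a-e=qy$.

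(2) Write $a=e+qy$, with $y=0$ if $q=0$. Define $h_j$ by the recurrence above, and put $h'_j=h_j$ and $\bar h_j=a-h_j$. Then $0\le h_j\le qy\le a$ and $y\le a$, and all the equations in force hold. These costs add up to at most $(\ell+1)a+(\ell+1)a+a=T(a)$. Give the remainder to $*$, and apply Lemma~\ref{lem:eq}(2).
\end{proof}

The tree is supplied by Ladner's construction \cite{Ladner77}.

\begin{lemma}\label{lem:tree}
Let $\Lambda$ be a schema and $Q_1p_1\dots Q_Np_N$ a prefix of quantifiers over distinct atoms. For $\nu\in\{0,1\}^N$, let $F(a,\nu)$ say that $\Lambda[a]$ holds at some world of a cost model where $p_1,\dots,p_N$ have the values $\nu$. One can compute in polynomial time a schema $\Phi$, built from $\Lambda$, atoms, connectives and $\bx{\{0\}}{0}$ for a new agent $0$, such that
\[
a\in\Sat(\Phi)\iff Q_1\nu_1\dots Q_N\nu_N\ F(a,\nu).
\]
\end{lemma}
\begin{proof}
Write $\Box$ for $\bx{\{0\}}{0}$. Let $\beta_j$ be $\Diamond p_j\wedge\Diamond\neg p_j$ if $Q_j=\forall$, and $\Diamond\top$ otherwise. Put $\Phi_N=\Lambda$ and
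\[
\Phi_{j-1}=\beta_j\wedge\Box\Phi_j\wedge\bigwedge_{l<j}\bigl((p_l\to\Box p_l)\wedge(\neg p_l\to\Box\neg p_l)\bigr).
\]
We show by downward induction that $\Phi_j[a]$ holds at some world with values $\nu_1,\dots,\nu_j$ iff $Q_{j+1}\nu_{j+1}\dots Q_N\nu_N\,F(a,\nu)$. For $j=N$ this is the definition of $F$.

If $\Phi_{j-1}[a]$ holds at a world, then the witnesses for $\beta_j$ inherit the values $\nu_1,\dots,\nu_{j-1}$ and satisfy $\Phi_j[a]$, so the induction hypothesis applies to them. Conversely, the induction hypothesis gives one or two cost models for $\Phi_j[a]$, according to $Q_j$. Take their disjoint union, and add a world with empty bases and values $\nu_1,\dots,\nu_{j-1}$. Give agent $0$ cost $0$ from this world to the chosen worlds satisfying $\Phi_j[a]$, and let all other new costs be $\omega$. Truth at the old worlds is unchanged, and the new world satisfies $\Phi_{j-1}[a]$.

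By Lemma~\ref{lem:skeleton}, we can take $\Phi=\Phi_0$.
\end{proof}

For the upper bounds we need to know how large the parameters have to be.

\begin{lemma}\label{lem:small}
If $\Sat(\varphi)$ is non-empty, it contains a tuple of bit size $2^{|\varphi|^{O(1)}}$. For each fixed bound on the width, it contains a tuple of bit size polynomial in $|\varphi|$.
\end{lemma}
\begin{proof}
Take a skeleton that is realized at some tuple. Its \emph{full system} consists of $z\ge0$, the inequalities saying that $z$ fits the pattern, and all the edge systems, each with its own unknowns $\delta$. This is an integer linear system in $z$ and these unknowns, of size polynomial in $(|\varphi|+1)^{d+1}$. The first claim follows from (F1).

Now let the width be at most a fixed $n$. By Lemmas~\ref{lem:skeleton} and~\ref{lem:elim}, $\Sat(\varphi)$ is defined by a Boolean combination of congruences modulo $\pi_n$ and inequalities with coefficients of polynomial bit size. Take $a\in\Sat(\varphi)$, and let $\rho$ be its tuple of remainders modulo $\pi_n$. From each of the inequalities and its negation, keep the one that $a$ satisfies. Substitute $z=\rho+\pi_nz'$ and add $z'\ge0$. The resulting system in $m$ unknowns has an integer solution, and each integer solution yields a member of $\Sat(\varphi)$. By (F1), it has one of polynomial bit size, however many rows it has.
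\end{proof}

\begin{theorem}\label{th:complexity}
\leavevmode
\begin{enumerate}
\item Law checking is coNEXPTIME-complete. It remains so for schemas without triangles or guards, with coefficients in unary, and with one parameter that occurs only in subschemas $\Dis(K,t)$.
\item For each fixed $n\ge1$, law checking for schemas of width at most $n$ is PSPACE-complete.
\item For each fixed $d$, law checking for schemas of depth at most $d$ is coNP-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
We study the complementary problem, which is to decide whether $\Sat(\varphi)\neq\emptyset$.

\textbf{Upper bounds.} For (1) and (3), guess a skeleton and an integer solution of its full system, of the size given by (F1), and verify them. This takes exponential time in general and polynomial time for fixed $d$. It is correct by Lemma~\ref{lem:skeleton}.

For (2), guess a tuple $a$ of polynomial bit size, using Lemma~\ref{lem:small}, and compute its pattern. Then explore one branch of a skeleton with an alternating machine. The machine guesses the label of the root. For at most $d$ rounds, it universally chooses a box missing from the current label, and guesses the label of the child and a solution of the edge system. It checks all the conditions as it goes. By (E1), the solutions have polynomial bit size. So the machine runs in polynomial time, and the problem is in PSPACE \cite{CKS81}.

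\textbf{Lower bounds.} For (3), use propositional formulas. For (2), Lemma~\ref{lem:tree} with a propositional $\Lambda$ reduces the truth of quantified Boolean formulas to our problem at width one.

For (1), we reduce from succinct 3-colourability, which is NEXPTIME-complete \cite{PY86}. The input is a Boolean circuit $C$ that computes the adjacency relation of a graph on $\{0,\dots,2^k-1\}$, and the question is whether this graph is 3-colourable.

Let $P_v\ge3$ be the $(v+2)$-th prime. By Chebyshev's estimate, all $P_v$ with $v<2^k$ can be written with $\ell=O(k)$ bits. For $k$-bit numbers $v,v'$, $\ell$-bit numbers $q,q'$ and two-bit numbers $r,r'$, let $R_C(v,v',q,q',r,r')$ say that
\[
q=P_v,\qquad q'=P_{v'},\qquad r,r'\le2,\qquad\text{and } r\ne r'\text{ if $v$ and $v'$ are adjacent.}
\]
This can be decided in polynomial space, by counting primes with trial division. So the standard reduction from polynomial space to quantified Boolean formulas \cite{SM73} computes, in polynomial time, a prenex formula $\vec Q\vec x\,\theta$ that defines $R_C$. Its free variables are the bits $\vec v,\vec v',\vec q,\vec q',\vec r,\vec r'$.

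Take two disjoint copies $J,J'$ of the group used in $\Dv$. Writing $\vec r=e$ for the conjunction of literals which says that $\vec r$ codes $e$, put
\[
\Lambda=\theta\ \wedge\bigwedge_{e\le2}\bigl(\vec r=e\to\Dv_J(\vec q,e)\bigr)\wedge\bigwedge_{e\le2}\bigl(\vec r'=e\to\Dv_{J'}(\vec q',e)\bigr).
\]
We claim that $F(a,\nu)$ holds for this $\Lambda$ iff $\nu$ satisfies $\theta$, together with $a\in r+q\N$ if $r\le2$, and $a\in r'+q'\N$ if $r'\le2$. Necessity is Lemma~\ref{lem:div}(1). For sufficiency, take a world with valuation $\nu$ and add one world for each of the at most two required conjuncts $\Dv$. Use empty bases, the costs from Lemma~\ref{lem:div}(2), and cost $\omega$ everywhere else. The two added worlds do not interfere, because $J$ and $J'$ are disjoint.

Let $\Phi$ be given by Lemma~\ref{lem:tree} for $\Lambda$ and the prefix $\forall\vec v\vec v'\,\exists\vec q\vec q'\vec r\vec r'\,\vec Q\vec x$. The conditions on $a$ do not involve $\vec x$. Hence $a\in\Sat(\Phi)$ iff for all $v,v'$ there are $q,q',r,r'$ with
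\[
R_C(v,v',q,q',r,r'),\qquad a\in r+q\N,\qquad a\in r'+q'\N.
\]
This says that $v\mapsto a\bmod P_v$ is a proper colouring with values in $\{0,1,2\}$. By the Chinese remainder theorem, every map from the vertices to $\{0,1,2\}$ has this form for some $a$. So $\Sat(\Phi)\ne\emptyset$ iff the graph is 3-colourable. The schema $\neg\Phi$ obeys all the restrictions in (1).
\end{proof}

The same construction shows that testing small values of the parameters cannot establish a law.

\begin{theorem}\label{th:counter}
Every schema $\varphi$ that is not a law has a counterexample with entries at most $2^{2^{|\varphi|^{O(1)}}}$. For each $\ell\ge1$ there is a one-parameter schema, of width $3\ell+5$ and length polynomial in $\ell$, whose least counterexample is $M_\ell-1$, where $M_\ell=\operatorname{lcm}(1,\dots,2^\ell-1)=2^{\Theta(2^\ell)}$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:small}. For the lower bound, apply Lemma~\ref{lem:tree} to the prefix $\forall\vec q$ and
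\[
\Lambda=(q_1\vee\dots\vee q_\ell)\to\Dv_J(\vec q,0).
\]
By Lemma~\ref{lem:div}, the resulting schema $\Phi$ has $\Sat(\Phi)=M_\ell\N$. Substitute $z+1$ for $z$ in $\neg\Phi$. The counterexamples are then the numbers $a$ such that $M_\ell$ divides $a+1$. The estimate of $M_\ell$ is Chebyshev's.
\end{proof}

\begin{remark}\label{rem:growth}
By Remark~\ref{rem:period} and the last proof, $M_\ell$ divides $\pi_{3\ell+5}$. On the other hand, $\pi_n$ divides $\operatorname{lcm}(1,\dots,n!)$. So $\log\log\pi_n$ is both $\Omega(n)$ and $O(n\log n)$.
\end{remark}

Finally, we show that the lower bound depends on weights being integers. In the \emph{real variant} of the logic, weights and costs lie in $\mathbb R_{\ge0}\cup\{\omega\}$, formulas may have real grades, and the truth clauses are unchanged. Schemas are as before, but their parameters range over $\mathbb R_{\ge0}$.

\begin{theorem}\label{th:real}
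In the real variant, law checking is PSPACE-complete, with no bound on width or depth.
\end{theorem}
\begin{proof}
The proofs of Lemmas~\ref{lem:cost}, \ref{lem:skeleton} and~\ref{lem:tree} do not use integrality. They remain valid when edge systems are solved over the reals. Hardness follows as in Theorem~\ref{th:complexity}(2).

Write an edge system in which $\omega$ does not occur as $A\delta\le b(z)$, $A'\delta<b'(z)$, with matrix entries in $\{0,1,-1\}$. By Motzkin's transposition theorem \cite[Chapter~7]{Schrijver86}, it is solvable at $a$ iff every $(\lambda,\lambda')\ge0$ with $\lambda A+\lambda'A'=0$ satisfies $\lambda b(a)+\lambda'b'(a)\ge0$, strictly if $\lambda'\ne0$. It suffices to test generators of this cone. Its non-zero vectors of minimal support generate it. They have at most $|J|+1$ non-zero entries and, by Cramer's rule, can be scaled to integer vectors with entries at most $|J|!$. So $\Sat(\varphi)$ is defined by a Boolean combination of finitely many linear inequalities with coefficients of polynomial bit size.

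Suppose that $a\in\Sat(\varphi)$. From each of these inequalities and its negation, keep the one that $a$ satisfies. Replace each strict inequality $t>0$ by $t\ge\varepsilon$, and add $z\ge0$ and $0\le\varepsilon\le1$. The maximum of $\varepsilon$ over this polyhedron is positive and is attained at a vertex. A vertex is determined by $m+1$ of the constraints. Hence $\Sat(\varphi)$ contains a rational tuple of polynomial bit size.

Guess such a tuple and run the alternating machine of Theorem~\ref{th:complexity}(2), now testing each edge system by linear programming.
\end{proof}

\section{Conclusion}

For affine grades, the laws of graded distributed belief are decidable, and the size of the groups determines exactly how validity can depend on the grades. For a fixed set of agents, checking a law has the same complexity as checking one numerical formula. For arbitrary sets of agents, adding integer weights over overlapping groups expresses divisibility succinctly enough to make law checking coNEXPTIME-complete. We leave open the precise growth rate of $\pi_n$ within the bounds of Remark~\ref{rem:growth}. It would also be interesting to know which validity sets arise when each agent's own base is required to be consistent.

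\begin{thebibliography}{99}
\small

\bibitem{AELP01} R.~Alur, K.~Etessami, S.~La~Torre and D.~Peled (2001): Parametric temporal logic for ``model measuring''. \emph{ACM Transactions on Computational Logic} 2(3).

\bibitem{CKS81} A.~K.~Chandra, D.~C.~Kozen and L.~J.~Stockmeyer (1981): Alternation. \emph{Journal of the ACM} 28(1).

\bibitem{CGST86} W.~Cook, A.~M.~H.~Gerards, A.~Schrijver and \'E.~Tardos (1986): Sensitivity theorems in integer linear programming. \emph{Mathematical Programming} 34.

\bibitem{Graedel89} E.~Gr\"adel (1989): Dominoes and the complexity of subclasses of logical theories. \emph{Annals of Pure and Applied Logic} 43(1).

\bibitem{HKMMZ24} C.~Haase, S.~N.~Krishna, K.~Madnani, O.~S.~Mishra and G.~Zetzsche (2024): An efficient quantifier elimination procedure for Presburger arithmetic. In: \emph{ICALP 2024}. arXiv:2405.01183.

\bibitem{HLPRS20} A.~Herzig, E.~Lorini, E.~Perrotin, F.~Romero and F.~Schwarzentruber (2020): A logic of explicit and implicit distributed belief. In: \emph{ECAI 2020}.

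\bibitem{JKL23} K.~Jansen, K.-M.~Klein and A.~Lassota (2023): The double exponential runtime is tight for 2-stage stochastic ILPs. \emph{Mathematical Programming} 197. arXiv:2008.12928.

\bibitem{Ladner77} R.~E.~Ladner (1977): The computational complexity of provability in systems of modal propositional logic. \emph{SIAM Journal on Computing} 6(3).

\bibitem{Lorini18} E.~Lorini (2018): In praise of belief bases: Doing epistemic logic without possible worlds. In: \emph{AAAI 2018}.

\bibitem{Lorini20} E.~Lorini (2020): Rethinking epistemic logic with belief bases. \emph{Artificial Intelligence} 282.

\bibitem{LR25} E.~Lorini and D.~Rozplokhas (2025): Graded distributed belief. In: \emph{TARK 2025}, EPTCS. arXiv:2511.22381.

\bibitem{LS21} E.~Lorini and F.~Schwarzentruber (2021): A computationally grounded logic of graded belief. In: \emph{JELIA 2021}.

\bibitem{PY86} C.~H.~Papadimitriou and M.~Yannakakis (1986): A note on succinct representations of graphs. \emph{Information and Control} 71(3).

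\bibitem{Schrijver86} A.~Schrijver (1986): \emph{Theory of Linear and Integer Programming}. Wiley.

\bibitem{SM73} L.~J.~Stockmeyer and A.~R.~Meyer (1973): Word problems requiring exponential time. In: \emph{STOC 1973}.

\bibitem{Williamson46} J.~Williamson (1946): Determinants whose elements are 0 and 1. \emph{American Mathematical Monthly} 53(8).

\bibitem{WZ05} F.~Wolter and M.~Zakharyaschev (2005): A logic for metric and topology. \emph{Journal of Symbolic Logic} 70(3).

\end{thebibliography}

\end{document}
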